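# Minimax estimation of the proportional-hazards premium for contaminated Pareto mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brahimi and Kenioua (2015) estimate the proportional-hazards premium by means of the t-Hill estimator and examine its robustness on mixtures of Pareto laws. We determine how far any estimator can improve on theirs for such losses. The loss distribution is an arbitrary mixture of Pareto laws on $[1,\infty)$ with tail indices at most $\gamma$, where $1/2<\gamma<1/\rho$ and $\rho\ge1$ is the aversion parameter. Arbitrary outliers occur at a known rate $n^{-\kappa}$. Up to logarithmic factors, the minimax error is $n^{-\nu(\kappa)}$, with an explicit exponent. This is polynomially smaller than the worst-case error of the t-Hill premium with any deterministic intermediate number of extremes. On an interval of values of $\kappa$, it is polynomially larger than the sum of the errors due to sampling alone and to contamination alone.

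## 1. Introduction

The proportional-hazards premium of a nonnegative loss with distribution function $F$ and tail $\overline F=1-F$ is

$$\Pi(F)=\int_0^\infty \overline F(x)^{1/\rho}\,dx,\qquad \rho\ge1 .$$

It is the basic example of the distortion premiums of Wang (1996). We consider heavy-tailed losses in the range of tail indices where the variance is infinite and the premium is finite:

$$1/2<\gamma<1/\rho. \tag{1.1}$$

We write $r=1/\rho$ and $a=r-\gamma$, so that $0<a<1/2$.

Let $X_{1:n}\le\dots\le X_{n:n}$ be the ordered sample. Necir and Meraghni (2009) estimated $\Pi(F)$ by extrapolating beyond $X_{n-k:n}$ with Hill's estimator. To limit the effect of outliers, Brahimi and Kenioua (2015) substituted the t-Hill estimator of Fabián (2001), which gives

$$\widetilde\Pi_n=\Big(\frac kn\Big)^{r}\frac{X_{n-k:n}}{1-\rho\widehat\gamma}+\sum_{i=k+1}^n\Big\{\Big(\frac in\Big)^r-\Big(\frac{i-1}n\Big)^r\Big\}X_{n-i+1:n},\qquad \frac1{1+\widehat\gamma}=\frac1k\sum_{j=1}^k\frac{X_{n-k:n}}{X_{n-j+1:n}}. \tag{1.2}$$

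Their evidence of robustness is a simulation with two Pareto components, one of which produces the outliers. We allow the losses to have any number of Pareto components, as in a heterogeneous portfolio, and we allow arbitrary outliers. We ask what accuracy an estimator can then guarantee.

Reduced-bias premium estimators were given by Brahimi, Meddi and Necir (2012) and Deme, Girard and Guillou (2013). Trimmed estimators of extreme distortion measures were given by El Methni and Stupfler (2018). These works prove limit theorems at a fixed distribution. The lower bounds of Hall and Welsh (1984), Drees (2001) and Novak (2014) concern tail parameters and uncontaminated samples. Bhattacharya, Kallitsis and Stoev (2017) showed that a trimmed Hill estimator attains the Hall–Welsh rate.

Under contamination, the standard lower bound is that of Chen, Gao and Ren (2018). It is the larger of the uncontaminated minimax risk and a total variation modulus of continuity. Chen, Gao and Ren (2016) showed that it is sharp in several models, and left open the general treatment of loss functions not equivalent to total variation.

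We find the minimax exponent over Pareto mixtures for all parameters satisfying (1.1) and all contamination rates $n^{-\kappa}$. This has three consequences.

* The t-Hill premium with deterministic $k$ can be improved by a power of $n$. For example, without outliers and for $\rho\le2/(1+\gamma)$, its worst-case exponent is at most $a$, while the optimal one is $\frac2\pi\arcsin\sqrt a$.
* The bound of Chen, Gao and Ren is too small by a power of $n$ on an interval of values of $\kappa$. For the net premium, $\rho=1$, this interval is $1/2<\kappa<1/2+1/\pi$.
* Heavy components of very small weight can lower the exponent. Without outliers this happens exactly when $\rho>2/(1+\gamma)$.

The closest analytic result is due to Brown and Grabovsky (2024). They showed that a completely monotone function known to relative precision $\delta$ in $L^2(0,1)$ is determined at $x>1$ to precision $\delta^{(2/\pi)\arcsin(1/x)+o(1)}$. Bounding a statistical modulus by complex analysis is also an established idea (see Polyanskiy and Wu, 2019). In our problem the functional is nonlinear, there are two sources of error, and the sampling error depends on the unknown function.

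Section 2 defines the model and the estimator, and Section 3 states the minimax theorems. Section 4 makes the comparison with (1.2), Section 5 contains concluding notes, and Section 6 contains the proofs.

We write $N=\log n$ and $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive constants depending only on fixed parameters, and $\asymp$ means equality up to such constants.

## 2. Defining the model and the estimator

Let $\mathcal M_\gamma$ be the class of laws on $[1,\infty)$ with

$$\overline F(x)=\int x^{-\alpha}\,\mu(d\alpha),\qquad x>1,$$

where $\mu$ is a probability measure on $[1/\gamma,\infty]$. The value $\alpha=\infty$ represents the point mass at 1. On this class $1\le\Pi(F)\le r/a$.

We observe $n$ independent variables with law $G=(1-\epsilon)F+\epsilon H$, where $H$ is any law on $(0,\infty)$. The minimax risk is

$$R_n(\epsilon)=\inf_T\ \sup_{F\in\mathcal M_\gamma,\,H}\mathbb E\,|T(X_1,\dots,X_n)-\Pi(F)| .$$

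Let $G_n$ be the empirical distribution function. Call a mixture $F'$ *compatible* if

$$|\overline G_n(x)-\overline{F'}(x)|\le 8\sqrt{\overline{F'}(x)N/n}+20N/n+5\epsilon\qquad\text{for all }x>1. \tag{2.1}$$

Take the smallest $\gamma'\in[1/2,r]$ for which $\mathcal M_{\gamma'}$ has a compatible member. Define $\Pi_n^*$ as the smallest premium of such a member, and put $\Pi_n^*=1$ if there is none. Both minima exist, because the set of mixing measures is weakly compact, (2.1) is a closed condition, and $\Pi$ is lower semicontinuous.

The estimator uses $\epsilon$, or an upper bound for it, but not $\gamma$. The device of choosing the simplest law in a confidence band goes back at least to Donoho (1988).

## 3. Minimax rates

For $0<\theta<\pi/2$ and $0\le s\le\theta$, put

$$\chi_\theta=\frac\pi2\min\Big(1,\frac\gamma{\cos\theta}\Big),\qquad z_\theta(p)=\frac2\pi\big\{\chi_\theta\,p+\arctan(p\cot\chi_\theta)\big\}, \tag{3.1}$$

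$$p_\theta(s)=\sqrt{1-\cos^2\theta/\cos^2 s},\qquad \xi_\theta(s)=z_\theta(p_\theta(s)).$$

Note that $\xi_\theta=p_\theta$ when $\cos\theta\le\gamma$. Call a pair $(\theta,\sigma)$ *admissible* if $0\le\sigma\le\theta$ and

$$\int_0^\theta\xi_\theta(s)\,ds+\int_0^\sigma\xi_\theta(s)\,ds=\pi a. \tag{3.2}$$

The minimax exponent will be

$$\nu(\kappa)=\frac1\pi\min\big\{\theta+(2\kappa-1)\sigma:\ (\theta,\sigma)\text{ admissible}\big\}. \tag{3.3}$$

We show in Section 6 that the admissible pairs form an arc from $(\theta_1,\theta_1)$ to $(\theta_0,0)$. Its ends are determined by $I(\theta_1)=a$ and $I(\theta_0)=2a$, where

$$I(\theta)=1-\frac2\pi\big\{\chi_\theta\cos\theta+\arcsin(\cos\chi_\theta\cos\theta)\big\}.$$

The value $\kappa=\infty$ stands for $\epsilon=0$, and we set $\nu(\infty)=\theta_0/\pi$.

**Theorem 3.1.** *Assume (1.1), fix $\kappa\in(0,\infty]$, and let $\epsilon=n^{-\kappa}$. For all large $n$,*

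$$c\,N^{-3/2}\,n^{-\nu(\kappa)}\le R_n(\epsilon)\le C\,N^{3/2}\,n^{-\nu(\kappa)} .$$

*For every $F\in\mathcal M_\gamma$ and every $H$, we have $|\Pi_n^*-\Pi(F)|\le CN^{3/2}n^{-\nu(\kappa)}$ with probability at least $1-1/n$. The lower bound remains true if $F$ is restricted to finite mixtures with tail index exactly $\gamma$ and any number of components.*

To describe the exponent, we introduce the modulus

$$\omega(\epsilon)=\sup\big\{|\Pi(F_1)-\Pi(F_2)|:\ F_1,F_2\in\mathcal M_\gamma,\ \mathrm{TV}(F_1,F_2)\le\epsilon/(1-\epsilon)\big\}.$$

It measures the error that contamination causes in an infinite sample. The bound of Chen, Gao and Ren has the form $\max\{R_n(0),\omega(\epsilon)\}$.

**Theorem 3.2.** *Assume (1.1). There is $\kappa^*\in(1/2,1]$ with the following properties.*

1. *If $\kappa\le1/2$, then $\nu(\kappa)=2\kappa\theta_1/\pi$.*
2. *If $\kappa\ge\kappa^*$, then $\nu(\kappa)=\theta_0/\pi$.*
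3. *If $1/2<\kappa<\kappa^*$, then $\nu(\kappa)<\min(2\kappa\theta_1,\theta_0)/\pi$, and for some $c>0$ and all large $n$,*
$$R_n(n^{-\kappa})\ge n^{c}\,\{R_n(0)+\omega(n^{-\kappa})\}.$$

The formulas simplify when the heaviest component has substantial weight.

**Theorem 3.3.** *Assume (1.1), and restrict $R_n$ and $\omega$ to mixtures with $\mu(\{1/\gamma\})\ge1/2$. Then Theorems 3.1 and 3.2 hold on this class, for the same estimator, with $\chi_\theta$ replaced by $\pi/2$. In this case*

$$\theta_0=\arccos(1-2a),\qquad\theta_1=\arccos(1-a),\qquad\kappa^*=\frac12+\frac1\pi .$$

For the full class, $I(\theta)\ge1-\cos\theta$, with equality exactly when $\cos\theta\le\gamma$; see (6.2) below. Removing the weight condition therefore lowers $\theta_0$ exactly when $\rho>2/(1+\gamma)$, and it lowers $\theta_1$ exactly when $\rho>1$. For $\rho=1$, every admissible pair has $\cos\theta\le\gamma$, so the two classes have the same exponent for all $\kappa$.

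## 4. Comparative study

Since $\xi_\theta<1$, every admissible pair satisfies $\theta+\sigma>\pi a$. Also $\theta+(2\kappa-1)\sigma\ge\min(\kappa,1)(\theta+\sigma)$. Hence

$$\nu(\kappa)>a\min(\kappa,1).$$

The estimator (1.2) cannot guarantee an exponent larger than the right-hand side, even for two equally weighted components.

**Proposition 4.1.** *Assume (1.1), let $\epsilon=n^{-\kappa}$ with $\kappa\in(0,\infty]$, and let $\delta>0$. There is $\beta>0$ such that the law $\overline F(x)=\frac12x^{-1/\gamma}+\frac12x^{-(1+\beta)/\gamma}$ has the following property. For every deterministic sequence with $k\to\infty$ and $k/n\to0$, there are contaminating laws $H_n$ under which*

$$\mathbb P\big(|\widetilde\Pi_n-\Pi(F)|\le n^{-a\min(\kappa,1)-\delta}\big)\to0 .$$

The table evaluates the exponents, to three decimals, at the values $\gamma=0.6$ and $\rho=1.12$ used by Brahimi and Kenioua. A larger exponent means a smaller error.

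| | $\epsilon=n^{-1/2}$ | $\epsilon=n^{-3/4}$ | $\epsilon=0$ |
|---|---|---|---|
| t-Hill premium, at most | 0.146 | 0.220 | 0.293 |
| Minimax exponent $\nu(\kappa)$ | 0.250 | 0.354 | 0.364 |
| $\min(2\kappa\theta_1,\theta_0)/\pi$ | 0.250 | 0.364 | 0.364 |

## 5. Concluding notes

Over Pareto mixtures, the worst-case exponent of the t-Hill premium can be raised to $\nu(\kappa)$ and no further. The lower bound applies to every model containing the finite mixtures in $\mathcal M_\gamma$. The upper bound needs the mixture form on all of $[1,\infty)$, which is stronger than a second-order condition on the tail.

The comparison concerns guarantees over the class. At a fixed mixture with well separated components, a suitably tuned t-Hill premium may converge faster than $n^{-\nu(\kappa)}$. Proposition 4.1 does not cover data-driven choices of $k$. We have not determined the exact logarithmic factor in $R_n$.

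## 6. Proofs

We use the principal branch of $\arctan$. It maps the right half-plane onto the strip $0<\Re z<\pi/2$ and preserves the sign of the imaginary part. On the imaginary axis its real part is $0$ between $-i$ and $i$, and $\pi/2$ outside.

Let $D_\theta=\{\Re p>0\}\setminus(0,\sin\theta]$. The map $p\mapsto\sqrt{p^2-\sin^2\theta}$ sends $D_\theta$ onto the right half-plane. It sends $1$ to $\cos\theta$, and $p_\theta(s)$ to $\pm i\cos\theta\tan s$. Let $h$ be bounded and harmonic in $D_\theta$, with boundary values $0$ on the imaginary axis and $\phi(p)$ on both sides of the slit, apart from finitely many points. Poisson's formula gives

$$h(1)=\frac2\pi\int_0^\theta\phi(p_\theta(s))\,ds. \tag{6.1}$$

If $h$ is subharmonic, bounded above, and at most these values on the boundary, then (6.1) holds with $\le$.

Write $\chi=\chi_\theta$ and $b=\sin\theta\cot\chi$. Apply (6.1) to the real part of

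$$z_\theta(p)-\frac2\pi\Big\{\chi\sqrt{p^2-\sin^2\theta}+\arctan\frac{\cot\chi\,\sqrt{p^2-\sin^2\theta}}{\sqrt{1+b^2}}\Big\},$$

and then to the same expression with $\chi=\pi/2$. This gives

$$\frac2\pi\int_0^\theta\xi_\theta=I(\theta),\qquad\frac2\pi\int_0^\theta p_\theta=1-\cos\theta. \tag{6.2}$$

The function $z_\theta$ is increasing and concave on $[0,1]$ and fixes both ends. So $\xi_\theta$ decreases strictly to $\xi_\theta(\theta)=0$, and $p_\theta\le\xi_\theta<1$. If $\chi<\pi/2$, then $p_\theta<\xi_\theta$ on $[0,\theta)$.

We have $I(\theta)=1-\cos\theta$ for $\cos\theta\le\gamma$, and $I(\theta)=1-\gamma-\frac2\pi\arcsin(\cos\chi_\theta\cos\theta)$ otherwise. Thus $I$ is locally Lipschitz, has positive one-sided derivatives, and increases from 0 to 1.

As $\sigma$ runs over $[0,\theta]$, the left side of (3.2) increases from $\pi I(\theta)/2$ to $\pi I(\theta)$. The admissible pairs therefore form a continuous arc $\sigma=\sigma(\theta)$, $\theta_1\le\theta\le\theta_0$, and $0<\sigma<\theta$ except at its ends.

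The theorems rest on two propositions. The first bounds the difference of two mixtures that are statistically close. Define

$$E_\kappa(\theta,v)=av+\frac1\pi\int_0^\theta\min\{1-v\xi_\theta(s),\ 2\kappa-2v\xi_\theta(s)\}\,ds .$$

**Proposition 6.1.** *Let $F_1,F_2\in\mathcal M_\gamma$. Put $S_j(t)=\overline F_j(e^t)$, $S=(S_1+S_2)/2$ and $g=S_1-S_2$. Suppose that, for some $K\ge2$, some real $N\ge1$ and some $\kappa\in(0,\infty]$,*

$$|g(t)|\le K\max\{e^{-N/2}\sqrt{S(t)},\ e^{-\kappa N}\}\qquad\text{for all }t>0. \tag{6.3}$$

*If $t>0$ and $S(t)=e^{-Nv}$, then for every $\theta\in(0,\pi/2)$,*

$$|g(t)|\,S(t)^{r-1}e^t\le Ke^{-NE_\kappa(\theta,v)}. \tag{6.4}$$

*Moreover,*

$$|\Pi(F_1)-\Pi(F_2)|\le CKNe^{-N\nu(\kappa)}. \tag{6.5}$$

*Proof.* The function $g$ extends analytically to the right half-plane, with $|g(z)|\le2S(\Re z)$. Setting $S(0)=1$, we have

$$S(xt)\le S(t)^x\quad(0\le x\le1),\qquad S(t'+t'')\le S(t')e^{-t''/\gamma}.$$

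The first is Jensen's inequality, and the second follows from $\alpha\ge1/\gamma$. In particular $\Delta:=Nv-t/\gamma\ge0$.

Apply these inequalities with $x=\frac2\pi\Re\arctan(p\cot\chi)$, $t'=xt$ and $t''=\frac{2\chi}\pi t\,\Re p$. They show that

$$h(p)=g(tz_\theta(p))\exp\Big\{Nv\,z_\theta(p)-\frac{2\chi}\pi\Delta\,p\Big\}$$

satisfies $|h|\le2$ for $\Re p>0$. For $0<p\le1$, (6.3) and Jensen's inequality give

$$\log\frac{|h(p)|}K\le-\frac N2\min\{1-vz_\theta(p),\,2\kappa-2vz_\theta(p)\}-\frac{2\chi}\pi\Delta\,p .$$

Now apply (6.1) to the subharmonic function $\log(|h|/K)$, and use (6.2) and $z_\theta(1)=1$. We obtain

$$\log\frac{|g(t)|}{K\,S(t)}\le-N\{E_\kappa(\theta,v)-av\}+\frac{2\chi}\pi\Delta\cos\theta .$$

Since $S(t)^re^t=e^{-aNv-\gamma\Delta}$ and $\frac{2\chi}\pi\cos\theta\le\gamma$, this proves (6.4).

Next we show that for every $v\ge0$ some $\theta$ satisfies $E_\kappa(\theta,v)\ge\nu(\kappa)$. If $\kappa\le1/2$, then $E_\kappa(\theta_1,v)=2\kappa\theta_1/\pi\ge\nu(\kappa)$. Also $E_\infty(\theta_0,v)=\theta_0/\pi$.

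In the remaining case put $m=2\kappa-1>0$. For an admissible pair, (3.2) gives

$$\pi E_\kappa(\theta,v)=\theta+m\sigma-\Big\{\int_0^\theta(v\xi_\theta-m)_+\,ds-\int_0^\sigma(v\xi_\theta-m)\,ds\Big\}. \tag{6.6}$$

The term in braces vanishes at $v(\theta)=m/\xi_\theta(\sigma(\theta))$. This function is continuous on $(\theta_1,\theta_0]$ and tends to infinity at $\theta_1$, so it takes every value in $[v(\theta_0),\infty)$. For $v\le v(\theta_0)$, the term in braces vanishes at the pair $(\theta_0,0)$. The claim follows.

Finally,

$$\Pi(F_1)-\Pi(F_2)=\int_0^\infty(S_1^r-S_2^r)e^t\,dt,\qquad |S_1^r-S_2^r|\le|g|S^{r-1}.$$

The absolute value of the integrand is thus at most $\min\{Ke^{-N\nu(\kappa)},e^{-at/\gamma}\}$. Integration gives (6.5). ∎

The second proposition constructs a pair of mixtures that are hard to distinguish, for each point of the arc.

**Proposition 6.2.** *Let $(\theta,\sigma)$ be admissible and put $Z_0=\xi_\theta(\sigma)$. There are $L>0$ and $q\in(1/2,1]$ for which the following holds, with $\nu_*=(2L\theta+Z_0\sigma)/\pi$. For all large $V$ and all $0<\eta\le1/V$, there are $F_\pm\in\mathcal M_\gamma$ whose mixing measures have an atom at $1/\gamma$, such that $S_\pm(u)=\overline F_\pm(e^{q\gamma u})$ and $d=S_+-S_-$ have these properties.*

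*(a) $S_\pm(0)=1$. For $u\ge0$, we have $-S_\pm'(u)\ge e^{-u}/4$, $|d'(u)|\le C\eta e^{-qu}$, and*

$$|d(u)|+|d'(u)|\le C\eta\big\{\mathbf 1_{\sigma<\theta}\,e^{-LV-u/2}+\mathbf 1_{\sigma>0}\,e^{-(L+Z_0/2)V}\big\}.$$

*(b) $\Pi(F_+)-\Pi(F_-)\ge c\eta V^{-1/2}e^{-\nu_*V}$.*

*(c) $S_\pm(V)\asymp e^{-V}$ and $d(V)\,e^{(1-r+q\gamma)V}\ge c\eta V^{-1/2}e^{-\nu_*V}$.*

*Proof.* **Step 1: functions on a strip.** Let $\Sigma=\{0<\Re\zeta<\pi/2\}$. The map $p(\zeta)=\sin\theta/\sin\zeta$ sends $\Sigma$ conformally onto $D_\theta$. It sends $\theta$ to 1, the left edge to the imaginary axis, and the right edge to the slit. We may therefore use (6.1) in $\Sigma$.

Define $w\in[0,\infty]$ by $\sin\theta/\sqrt{1+w^2}=p_\theta(\sigma)$. For $\Re y>0$, put

$$\ell(y)=By+\frac1\pi\arctan\frac yw .$$

The last term means $1/2$ if $w=0$, and $0$ if $w=\infty$. The constant $B>0$ is fixed by $\ell(\sqrt{1+b^2})=1$. Set

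$$Z(\zeta)=z_\theta(p(\zeta)),\qquad\lambda(\zeta)=\ell(\cos\zeta),\qquad q=\ell(1),\qquad\lambda_*=\ell(\cos\theta).$$

Then $\lambda_*<q\le1$, and $q=1$ exactly when $\chi=\pi/2$. Define $\Psi$ by $\Psi(0)=1-q$ and

$$\Psi'=-Z\lambda'=\frac2\pi\Big\{\chi\sin\theta+\sin\zeta\,\arctan\frac b{\sin\zeta}\Big\}\ell'(\cos\zeta).$$

Put $\Xi=\Psi+Z\lambda$, so that $\Xi'=\lambda Z'$.

On the left edge, $\lambda$ is real and ranges over $[q,\infty)$. Apart from finitely many points, $\Re Z=1$ where $\lambda<1$, and $\Re Z=0$ where $\lambda>1$. The singularities of $\Psi'$ there are at most logarithmic, so $\Psi$ is continuous up to this edge. Integrating along it gives

$$\Re\Psi=(1-\lambda)_+,\qquad\Re\Xi=\Re Z\qquad\text{on the left edge}. \tag{6.7}$$

On the right edge $\zeta=\pi/2+i\tau$, the function $Z$ is real. We distinguish two parts of this edge.

* On the *inner part*, $|\sinh\tau|<w$, we have $Z>Z_0$ and $\Re\lambda=0$. It corresponds to $s<\sigma$ in (6.1).
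* On the *outer part*, $|\sinh\tau|>w$, we have $Z<Z_0$ and $\Re\lambda=1/2$. It corresponds to $s>\sigma$.

The singularities of $\Xi'$ on this edge are at most logarithmic. Hence $\Xi$ is continuous there, and $\Re\Xi=L+\frac12\min(Z,Z_0)$ for a constant $L$. It follows that

$$\Re\Psi=L\ \text{ on the outer part},\qquad\Re\Psi=L+Z_0/2\ \text{ on the inner part}. \tag{6.8}$$

As $|\Im\zeta|\to\infty$, $\Psi'$ tends uniformly to $\frac2\pi B(\chi\sin\theta+b)$. Integrating across the strip and using (6.7), we find $L=B(\chi\sin\theta+b)>0$. The same argument shows that $\Re\Psi$ is bounded at infinity.

Near the points where the two parts meet, $\Re\lambda$ is bounded and $\Im Z\,\Im\lambda\to0$. So $\Re\Psi=\Re\Xi-\Re(Z\lambda)$ is bounded there too, and hence on all of $\Sigma$.

**Step 2: values at $\theta$.** The real part of

$$\Xi-Z+(1-q)\frac{2\chi}\pi\sin\theta\cot\zeta$$

is bounded, because the poles at 0 cancel. It vanishes on the left edge and equals $L+\frac12\min(Z,Z_0)-Z$ on the right edge. By (6.1) and (3.2), its value at $\theta$ is $\nu_*-a$. Either $q=1$ or $\frac{2\chi}\pi\cos\theta=\gamma$, so

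$$\Psi(\theta)+\lambda_*=\nu_*+1-r+q\gamma. \tag{6.9}$$

In Poisson's formula for $\Re\Psi$ at $\theta$, the right edge contributes $\nu_*$, by (6.8). By (6.7), the left edge contributes zero if $q=1$, and a positive amount otherwise. Thus

$$\Psi(\theta)\ge\nu_*,\quad\text{with equality exactly when }q=1. \tag{6.10}$$

The real part of $p\lambda-q\sin\theta\cot\zeta$ is also bounded. It equals $p/2$ on the outer part and zero on the rest of the boundary. By (6.1) and (6.2),

$$\lambda_*=q\cos\theta+\frac1\pi\int_\sigma^\theta p_\theta\ \ge\ q\Big\{1-\frac1\pi\int_0^\theta p_\theta-\frac1\pi\int_0^\sigma p_\theta\Big\}.$$

If $q<1$, then $p_\theta<\xi_\theta$, so the last term in braces exceeds $1-a$. Together with (6.9) and (6.10), this gives

$$\lambda_*=1-a\ \text{ if }q=1,\qquad q(1-a)<\lambda_*<1-r+q\gamma\ \text{ if }q<1. \tag{6.11}$$

In both cases $\lambda_*>1/2$. For $q=1$ this holds because $a<1/2$. For $q<1$, the concavity of $\ell$ on $(0,\infty)$ gives

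$$\lambda_*\ge\frac{\cos\theta}{\sqrt{1+b^2}}\ge\cos\theta\sin\chi\ge\frac{2\chi}\pi\cos\theta=\gamma .$$

**Step 3: the perturbation.** On the imaginary axis $\Re\ell\le1/2$, and $\ell(y)\sim By$ at infinity. By the argument principle, $\ell$ takes each value with real part greater than $1/2$ exactly once. We can therefore write $\Psi=\psi(\lambda)$, where $\psi$ is analytic on $\{\Re\lambda>1/2\}\setminus[q,\infty)$ and $\psi'=-Z$.

Both $\Im Z$ and $\Im\lambda$ have the sign of $-\Im\zeta$. Hence, for $x\in(1/2,q)$, the function $\Re\psi(x+i\tau)$ increases strictly with $|\tau|$. Also $\psi$ decreases strictly on $(1/2,q)$, and $\psi'(\lambda_*)=-1$ and $\psi''(\lambda_*)<0$.

Define

$$g(u)=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}e^{-V\psi(\lambda)-u\lambda}\frac{d\lambda}{(1+\lambda)^3},\qquad u\in\mathbb R .$$

This function is real, does not depend on $x\in(1/2,q)$, and satisfies $|g(u)|\le Ce^{-V\psi(x)-xu}$. Taking $x<\lambda_*$ and using (6.10), we get

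$$|g(0)|+\int_{-\infty}^0|g(u)|e^{\lambda_*u}\,du\le Ce^{-(\nu_*+c)V}. \tag{6.12}$$

Next take $x=\lambda_*$. On this line $\Re\psi(\lambda_*+i\tau)-\psi(\lambda_*)\ge c\min(\tau^2,1)$. Rescaling $\tau$ by $V^{-1/2}$ and using (6.9), we can write

$$g(V+y)=V^{-1/2}e^{-(\nu_*+1-r+q\gamma)V}e^{-\lambda_*y}J_V(y),\qquad \sup_{V\ge1,\,y\in\mathbb R}|J_V(y)|<\infty. \tag{6.13}$$

By dominated convergence, for each fixed $y$,

$$J_V(y)\to(2\pi|\psi''(\lambda_*)|)^{-1/2}(1+\lambda_*)^{-3}>0 .$$

For $u\ge0$, view the integral as one in the variable $\zeta$. Its contour can be moved to either edge of $\Sigma$. Indeed, $e^{-V\Psi-u\lambda}$ is bounded, and the integral of $|d\lambda|/|1+\lambda|^2$ tends to zero on distant horizontal segments and on small arcs around the singularities of $\lambda$. This integral is finite on each edge, since there $\lambda$ runs monotonically through finitely many pieces of straight lines.

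Moving to the left edge and using (6.7), we get

$$g(u)=\int_q^\infty e^{-u\lambda}\varphi(\lambda)\,d\lambda,\qquad|\varphi(\lambda)|\le\frac{e^{-V(1-\lambda)_+}}{\pi(1+\lambda)^3}, \tag{6.14}$$

with $\varphi$ real. Moving to the right edge and using (6.8), we get

$$|g(u)|+|g'(u)|\le C\big\{\mathbf 1_{\sigma<\theta}\,e^{-LV-u/2}+\mathbf 1_{\sigma>0}\,e^{-(L+Z_0/2)V}\big\}. \tag{6.15}$$

**Step 4: the two mixtures.** Let $\varphi_\pm$ be the positive and negative parts of $\varphi$. Put

$$S_\pm(u)=\tfrac12e^{-(1-q)V-qu}+\eta\int_q^\infty e^{-u\lambda}\varphi_\pm(\lambda)\,d\lambda+c_\pm e^{-u},$$

where $c_\pm$ is chosen so that $S_\pm(0)=1$.

Let $W(u)=\frac12(e^{-u}+e^{-(1-q)V-qu})$. By (6.14), $\int e^{-u\lambda}|\varphi|\,d\lambda\le W(u)$. Hence, for large $V$, we have $c_\pm\ge1/4$ and $W/2\le S_\pm\le3W$. The corresponding laws belong to $\mathcal M_\gamma$, and

$$d(u)=\eta\{g(u)-g(0)e^{-u}\}.$$

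Now (a) follows from (6.14) and (6.15), and (c) follows from (6.12) and (6.13).

By the mean value theorem, for some $\widetilde S(u)$ between $S_-(u)$ and $S_+(u)$,

$$\Pi(F_+)-\Pi(F_-)=\eta\,rq\gamma\int_0^\infty\{g(u)-g(0)e^{-u}\}\,\widetilde S(u)^{r-1}e^{q\gamma u}\,du .$$

Since $\widetilde S\ge e^{-u}/4$, the term with $g(0)$ contributes $O(\eta e^{-(\nu_*+c)V})$, which is negligible. It remains to bound from below the integral $A$ of $g\,\widetilde S^{r-1}e^{q\gamma u}$ over $(0,\infty)$.

*Case $q<1$.* By (6.13),

$$A=V^{-1/2}e^{-\nu_*V}\int_{-V}^\infty J_V(y)k_V(y)\,dy,$$

where, uniformly in $V$,

$$k_V(y)\asymp e^{(1-r+q\gamma-\lambda_*)y}\quad(y\le0),\qquad k_V(y)\asymp e^{(q(1-a)-\lambda_*)y}\quad(y\ge0).$$

These bounds are integrable by (6.11). The functions $J_V$ are uniformly bounded and converge pointwise to a positive constant. By dominated convergence, the last integral is at least $c$ for large $V$.

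*Case $q=1$.* Here $\widetilde S^{r-1}e^{\gamma u}=e^{\lambda_*u}(1+O(\eta))$, uniformly in $u\ge0$. Fourier inversion and (6.10) give

$$\int_{\mathbb R}g(u)e^{\lambda_*u}\,du=(1+\lambda_*)^{-3}e^{-\nu_*V}.$$

The negative half-line is negligible by (6.12). By (6.13) and (6.14),

$$\int_0^\infty|g|e^{\lambda_*u}\,du\le C\int_0^\infty\min(V^{-1/2}e^{-\nu_*V},e^{-au})\,du\le CV^{1/2}e^{-\nu_*V}.$$

Since $\eta\le1/V$, it follows that $A\ge ce^{-\nu_*V}$.

This proves (b) in both cases. ∎

### 6.1. Proof of Theorem 3.1

**Upper bound.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For half-lines they state that, with probability at least $1-2\delta$, for all $x$,

$$|\overline G_n(x)-\overline G(x)|\le2\sqrt{\max\{\overline G_n(x),\overline G(x)\}\,\frac{\log(2n+1)+\log(4/\delta)}n}.$$

Take $\delta=1/(2n)$ and $n\ge5$. On this event $|\overline G_n^{1/2}-\overline G^{1/2}|\le4\sqrt{N/n}$. As $|\overline G-\overline F|\le\epsilon$, the true law $F$ satisfies (2.1). The law selected by the estimator therefore belongs to $\mathcal M_\gamma$.

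Apply Proposition 6.1 to these two compatible laws. They satisfy

$$|g|\le C(\sqrt{SN/n}+N/n+\epsilon),\qquad |g|\le2S .$$

Since $\min(S,N/n)\le\sqrt{SN/n}$, condition (6.3) holds with $K=C\sqrt N$. Now (6.5) gives the bound for $\Pi_n^*$. Truncating $\Pi_n^*$ at $r/a$ gives the bound for $R_n$.

**Lower bound: choice of the pair.** Let $(\theta,\sigma)$ be a minimizer in (3.3). For $\kappa=\infty$ we take $(\theta_0,0)$. For $\kappa\le1/2$ we take $(\theta_1,\theta_1)$, which is a minimizer because

$$\theta+(2\kappa-1)\sigma\ge2\kappa\theta\ge2\kappa\theta_1. \tag{6.16}$$

We claim that $V\asymp N$ can be chosen in Proposition 6.2 so that

$$\nu_*V=\nu(\kappa)N,\qquad|d'(u)|\le C\eta\,(n^{-1/2}e^{-u/2}+\epsilon). \tag{6.17}$$

If $\sigma=0$, take $V=N/(2L)$. If $\sigma=\theta$, then $Z_0=0$, and we take $V=\kappa N/L$.

Suppose now that $0<\sigma<\theta$, so that $m=2\kappa-1>0$. Take $V=N/(2L)$, and put $m'=Z_0/(2L)$ and $\kappa'=(1+m')/2$. Then (6.17) follows once we show that $m'=m$.

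By (a), the laws $F_\pm$ satisfy (6.3) with $\kappa'$ and a constant $K$. Apply (6.4) at $t=q\gamma V$, where $v\to1/(2L)$, and compare it with (c). Letting $N\to\infty$ gives

$$\pi E_{\kappa'}\big(\theta',1/(2L)\big)\le\theta+m'\sigma\qquad\text{for every }\theta'. \tag{6.18}$$

Let $\theta'=\theta+h$ with $|h|$ small. Put $\sigma'=\sigma(\theta')$, and define $\sigma''$ by $\xi_{\theta'}(\sigma'')=Z_0$. Away from $s=\theta'$, the function $\xi_{\theta'}(s)$ is locally Lipschitz in both variables. Near $(\theta,\sigma)$, both it and its $s$-derivative are bounded away from zero. Hence $\sigma''-\sigma=O(|h|)$. By (3.2) and the Lipschitz property of $I$, also $\sigma'-\sigma=O(|h|)$.

For the parameters in (6.18), the term in braces in (6.6) is

$$\frac1{2L}\int_{\sigma'}^{\sigma''}(\xi_{\theta'}-Z_0)\,ds=O(h^2).$$

So (6.18) gives $h+m'(\sigma'-\sigma)\le Ch^2$. The minimality of $(\theta,\sigma)$ gives $h+m(\sigma'-\sigma)\ge0$. Together they yield

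$$h\,(1/m'-1/m)\le Ch^2$$

for both signs of $h$. Thus $m'=m$, and (6.17) is proved.

**Lower bound: testing.** Take $\eta=\eta_0/V$ with a small constant $\eta_0$. Work with the variable $u=(\log X)/(q\gamma)$, whose densities under $F_\pm$ are $f_\pm=-S_\pm'$. Let

$$\mathcal A=\{u\ge0:\ n^{-1/2}e^{-u/2}\le\epsilon\},$$

which is empty if $\epsilon=0$. By (6.17) and (a), for $\eta_0$ small enough,

$$\int_{\mathcal A}|f_+-f_-|\le C\eta\int_0^\infty\min(\epsilon,e^{-qu})\,du\le\epsilon .$$

There are therefore constants $m_\pm\ge0$ such that

$$\widetilde f_\pm=(1-\epsilon)\big\{f_\pm\mathbf 1_{\mathcal A^c}+\max(f_+,f_-)\mathbf 1_{\mathcal A}\big\}+m_\pm e^{-u}$$

are probability densities. They dominate $(1-\epsilon)f_\pm$, so they are $\epsilon$-contaminations of $f_\pm$. For large $n$ they are at least $e^{-u}/8$. Also $|m_+-m_-|\le\int_{\mathcal A^c}|d'|$. By the Cauchy–Schwarz inequality and $q>1/2$,

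$$\int\frac{(\widetilde f_+-\widetilde f_-)^2}{\widetilde f_-}\le C\int_{\mathcal A^c}d'(u)^2e^u\,du\le C\eta^2\int_0^\infty\min(n^{-1},e^{-(2q-1)u})\,du=o(1/n).$$

The total variation distance between the laws of the two samples thus tends to zero. Le Cam's two-point bound and (b) give

$$R_n(\epsilon)\ge c\,|\Pi(F_+)-\Pi(F_-)|\ge cN^{-3/2}n^{-\nu(\kappa)}.$$

Finally, for fixed $n$, approximate the measures $\varphi_\pm\,d\lambda$ weakly by finitely supported measures on $[q,\infty)$ of the same mass. The laws converge in total variation by Scheffé's lemma, and the premiums converge by dominated convergence. The atom at $1/\gamma$ is retained. So the bound also holds for finite mixtures of tail index $\gamma$. ∎

### 6.2. Proof of Theorem 3.2

Part 1 is (6.16). The function $\nu$ is continuous, nondecreasing and at most $\theta_0/\pi$.

If $\epsilon=1/n$, then $\epsilon\le N/n$, so the proof of the upper bound yields (6.3) with $\kappa=\infty$. Comparison with the lower bound gives $\nu(1)=\theta_0/\pi$. Let $\kappa^*$ be the smallest $\kappa$ with $\nu(\kappa)=\theta_0/\pi$. Since $\nu(1/2)=\theta_1/\pi<\theta_0/\pi$, we have $1/2<\kappa^*\le1$. This proves part 2.

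Let $\theta\downarrow\theta_1$ along the arc. By (3.2) and (6.2),

$$(\theta-\sigma)\,\xi_\theta(\sigma)\ge\int_\sigma^\theta\xi_\theta=\pi\{I(\theta)-a\}\ge c(\theta-\theta_1).$$

As $\xi_\theta(\sigma)\to0$, we get $\theta-\theta_1=o(\theta-\sigma)$. Hence, for $\kappa>1/2$ and $\theta$ close to $\theta_1$,

$$\theta+(2\kappa-1)\sigma=2\kappa\theta-(2\kappa-1)(\theta-\sigma)<2\kappa\theta_1 .$$

With the definition of $\kappa^*$, this proves the strict inequality in part 3.

Two laws in the definition of $\omega(\epsilon)$ satisfy (6.3) with the parameters $(K,\kappa,N)=(2,\,1/2,\,2\log(1/\epsilon))$. So, for small $\epsilon$,

$$\omega(\epsilon)\le C\epsilon^{2\theta_1/\pi}\log(1/\epsilon).$$

Also $R_n(0)\le CN^{3/2}n^{-\theta_0/\pi}$. The lower bound of Theorem 3.1 now completes part 3. ∎

### 6.3. Proof of Theorem 3.3

In the proof of Proposition 6.1, the choice (3.1) of $\chi$ served only to discard the term $(\frac{2\chi}\pi\cos\theta-\gamma)\Delta$. If one of the two laws has $\mu(\{1/\gamma\})\ge1/2$, then $S(t)\ge e^{-t/\gamma}/4$, so $\Delta\le\log4$. The proposition then holds with $\chi=\pi/2$, at the cost of a factor 4.

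With $\chi=\pi/2$, Proposition 6.2 is always in the case $q=1$. Its mixtures then put mass at least $1-\eta$ at $1/\gamma$. The proofs of Theorems 3.1 and 3.2 apply without further change, and $I(\theta)=1-\cos\theta$ gives $\theta_0$ and $\theta_1$.

For an admissible pair,

$$\sigma\sin\theta\ge\int_0^\sigma p_\theta=\frac\pi2(\cos\theta-\cos\theta_0)\ge\frac\pi2(\theta_0-\theta)\sin\theta .$$

Both inequalities become asymptotic equalities as $\theta\uparrow\theta_0$. So $\theta+(2\kappa-1)\sigma\ge\theta_0$ holds on the whole arc exactly when $2\kappa-1\ge2/\pi$. This gives $\kappa^*=1/2+1/\pi$. ∎

### 6.4. Proof of Proposition 4.1

Choose $\beta<\delta/7$, and also $3\beta<1-\kappa$ if $\kappa<1$. Put $t=k/n$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $\kappa<1$ and $k<n\epsilon/2$.* Let $H_n$ be the point mass at $n^2$. With probability tending to one, the $k+1$ largest observations equal $n^2$. Then $\widehat\gamma=0$ and $\widetilde\Pi_n\ge n$.

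Outside Case 1 we have $t\ge n^{-\min(\kappa,1)}/2$, and we take $H_n=F$. For large $n$, the inequality $k<n^{3\beta}$ is then possible only if $\kappa\ge1$.

*Case 2: $k\ge n^{3\beta}$.* The quantile function $Q(s)=F^{\leftarrow}(1-s)$ satisfies $|d\log Q/d\log s|\le\gamma$. With $D=\gamma2^\beta$, uniformly for $0<x\le1$,

$$Q(tx)/Q(t)=x^{-\gamma}\{1-Dt^\beta(1-x^\beta)+o(t^\beta)\}.$$

Define $\gamma_t$ by $(1+\gamma_t)^{-1}=\int_0^1Q(t)/Q(tx)\,dx$, and put

$$T(t)=\frac{t^rQ(t)}{1-\rho\gamma_t}+\int_t^1Q(s)\,d(s^r).$$

The expansion gives $\gamma_t-\gamma\sim-Dt^\beta\beta(1+\gamma)/(1+\gamma+\beta)$, and then

$$T(t)-\Pi(F)\sim\frac{rD\beta}a\,t^{r+\beta}Q(t)\Big\{\frac1{a+\beta}-\frac{1+\gamma}{a(1+\gamma+\beta)}\Big\}.$$

The term in braces is nonzero because $a\ne1+\gamma$. So $|T(t)-\Pi(F)|\asymp t^{a+\beta}$.

Write $X_{n-i+1:n}=Q(U_{i:n})$, with uniform order statistics $U_{i:n}$. The moments of the beta distribution and $\gamma<1$ give

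$$\mathbb E\,\big|\{Q(U_{i:n})/Q(i/n)\}^{\pm1}-1\big|\le Ci^{-1/2}.$$

Hence $\widehat\gamma-\gamma_t$ and $X_{n-k:n}/Q(t)-1$ are $O_P(k^{-1/2})$. The sum in (1.2) differs from the integral in $T(t)$ by $O_P(n^{-a}\sum_{i>k}i^{a-3/2})$. Therefore

$$\widetilde\Pi_n-T(t)=O_P(t^ak^{-1/2})=o_P(t^{a+\beta}).$$

Since $t^{a+\beta}\ge cn^{-a\min(\kappa,1)-\beta}$, the assertion follows.

*Case 3: $\kappa\ge1$ and $k<n^{3\beta}$.* Condition on the $n-1$ smallest observations. The ratio $Y=X_{n-1:n}/X_{n:n}$ then has a density bounded by $(1+\beta)/\gamma$.

The statistic $M=1/(1+\widehat\gamma)\in(0,1]$ is affine in $Y$, with slope $X_{n-k:n}/(kX_{n-1:n})$. Moreover,

$$\frac1{1-\rho\widehat\gamma}=\frac M{(1+\rho)M-\rho}$$

is an injective function of $M$ whose derivative has modulus at least $1/\rho$. The conditional probability of an error at most $n^{-a-\delta}$ is therefore bounded by

$$Cn^{-a-\delta}\,\frac{kX_{n-1:n}}{t^rX_{n-k:n}^2}=O_P(n^{-a-\delta}k^{1+\gamma}t^{-a})=O_P(n^{6\beta-\delta}).$$

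This tends to zero in probability, and bounded convergence completes the proof. ∎
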